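# Maximum shortest path interdiction by upgrading edges on general graphs in strongly polynomial almost quadratic time

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang, Guan and Pardalos solved the maximum shortest path interdiction problem by upgrading edges under weighted $l_1$ norm on trees in quadratic time, and proposed general graphs for further research. We show that almost quadratic time suffices on every graph. For a directed or undirected graph with $m$ edges, nonnegative real lengths, upgrade bounds and budget, and positive real costs, we give a deterministic strongly polynomial algorithm with time complexity $m^{2+o(1)}$. The dual problem is the quickest flow problem, whose best strongly polynomial bound known to us is $O(nm^2\log^2 n)$, where $n$ is the number of vertices. We improve it by a factor $n^{1-o(1)}$ on simple graphs and match, up to a factor $m^{o(1)}$, Orlin's bound for a single minimum cost flow. The same bound follows for the budget version of the linear time–cost tradeoff problem.

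**Keywords** Network interdiction problem · Upgrading edges · Shortest path · Weighted $l_1$ norm · Quickest flow · Strongly polynomial algorithm

## 1 Introduction

In shortest path interdiction by upgrading edges, an interdictor pays to lengthen edges so as to delay an opponent who travels along a shortest path. Zhang, Guan and Pardalos [21] studied two versions on trees under weighted $l_1$ norm, one with a given budget and one with a given target length. They solved both in $O(n^2)$ time by primal dual algorithms, and named series parallel graphs and general graphs as the next cases.

The problems can be defined on general graphs as follows. Let $G=(V,E)$ be a graph with $n$ vertices and $m$ edges, a root $v_1$ from which all vertices are reachable, and a nonempty set $Y\subseteq V\setminus\{v_1\}$ of terminals. Each edge $e$ has a length $w(e)\ge0$, an upgrade bound $d(e)\ge0$ and a unit cost $c(e)>0$. For an upgrade scheme $r$, let $R(r)$ be the distance from $v_1$ to $Y$ under the lengths $w+r$. Given a budget $M\ge0$, the maximum shortest path interdiction problem on graphs is

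$$(\mathbf{MSPIG}_1)\qquad \max\ R(r)\quad s.t.\ \ \sum_{e\in E}c(e)r(e)\le M,\quad 0\le r\le d. \tag{1}$$

Given a length $L$, its minimum cost version is

$$(\mathbf{MCSPIG}_1)\qquad \min\ \sum_{e\in E}c(e)r(e)\quad s.t.\ \ R(r)\ge L,\quad 0\le r\le d. \tag{2}$$

Fulkerson and Harding [10] and Golden [11] related these problems to flows. The problem (2) is dual to one minimum cost flow problem, so Orlin's algorithm [15] solves it in $O(m\log n(m+n\log n))$ time. The problem (1) is a parametric flow problem. On two-terminal series parallel graphs, and hence on trees, the method of Booth and Tarjan [2] handles it in $O(m\log m)$ time. On general graphs the parametric function can have exponentially many breakpoints [20], so a primal dual algorithm that traces it is not polynomial.

The dual of (1) is the quickest flow problem (see Sect. 5). Burkard et al. [4] solved it in $O(m^2\log^3n(m+n\log n))$ time by parametric search [14]. Lin and Jaillet [13] matched the weakly polynomial bound of cost scaling, and Saho and Shigeno [18] obtained the strongly polynomial bound $O(nm^2\log^2n)$. For small integer data, bisection with the almost linear flow algorithms [3,5] is much faster, but its time grows with the number of bits. Thus, among strongly polynomial bounds, a gap of about a factor $n$ has remained between (1) and (2). We close it up to a subpolynomial factor.

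We use integer minimum cost flow as a subroutine. Let $\varphi=\varphi(m)\ge\log m$ be such that an instance with $k=O(m)$ arcs and integer data of absolute value $m^{O(1)}$ can be solved exactly in $O(k\varphi)$ time. By van den Brand et al. [3], one can take $\varphi=m^{o(1)}$ deterministically. By Theorem 2.1 of the preprint [22], one can take $\varphi=\log^{O(1)}m$ in expectation.

**Theorem 1** *The problem* (**MSPIG**$_1$) *on a directed or undirected graph, with real data $w,d,M\ge0$ and $c>0$, can be solved with $O(m^2(\varphi+\log^2m)\log m)$ arithmetic operations and comparisons. For rational input, all numbers computed have polynomial size. In particular, the problem can be solved in deterministic strongly polynomial time $m^{2+o(1)}$.*

Here is the main idea. Only $O(m)$ scales of cost and $O(m)$ scales of flow matter. The budget forces us to treat the cost scales in order, and treating all flow scales on the whole graph for each of them would take cubic time. We keep for every arc an upper bound on its optimal flow, and work only on the arcs whose bounds are near the current flow scale. A rounded problem shows, for each such arc, that its flow is smaller or that its reduced cost is smaller. Hence each arc takes part in only $O(m)$ rounded problems. To keep rounding errors from accumulating, the sweeps for consecutive cost scales are run as a pipeline.

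Several ingredients are known. Rounding combined with proximity is due to Tardos [19], and contraction with jumps between flow scales is used by Orlin [15]. Approximate solvers are used inside exact algorithms in [6,7,16]. Refining $L$ along with the cost scale is the idea of [13]. Lemma 6 below is a variant of a lemma of Goemans reported by Radzik [17]. Our contribution is the pipeline of sweeps and its analysis arc by arc. Table 1 compares the results.

**Table 1** Strongly polynomial bounds in previous research and in this paper

| Problem | Graph | Complexity | Reference |
|---|---|---|---|
| (1), (2) | Tree | $O(n^2)$ | [21] |
| (1), (2) | Series parallel | $O(m\log m)$ | from [2] |
| (2) | General | $O(m\log n(m+n\log n))$ | [11,15] |
| (1), quickest flow | General | $O(m^2\log^3n(m+n\log n))$ | [4] |
| | | $O(nm^2\log^2n)$ | [18] |
| | | $m^{2+o(1)}$ | Alg. 2 |

Section 2 reduces (1) to a parametric transshipment problem. Section 3 studies one rounded problem. In Sect. 4 we give the algorithm and prove Theorem 1. Section 5 treats two related problems, and Sect. 6 concludes.

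## 2 A preprocessing algorithm

In this section, we first estimate the value of an optimal dual flow and transform the network. Then we give some definitions and bound the number of scales.

### 2.1 A parametric transshipment problem

Merge $Y$ into one terminal $v_0$. Replace an undirected edge by two opposite edges with the same data. This does not change the optimal value. Indeed, an undirected scheme needs to upgrade an edge only in the direction in which the distance from $v_1$ increases. Conversely, a directed scheme gives an undirected one by taking the larger of the two upgrades.

Let $L_{min}=R(0)$ and $L_{max}=R(d)$, and let $B(L)$ be the optimal value of (2). Let $h(\lambda)$ be the least cost of a flow $f$ of value $\lambda$ from $v_1$ to $v_0$, where edge $e$ costs $w(e)f(e)+d(e)\max\{0,f(e)-c(e)\}$. The function $h$ is convex and piecewise linear. Linear programming duality gives

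$$B(L)=\max_{\lambda\ge0}\,(L\lambda-h(\lambda)),\qquad L\le L_{max}. \tag{3}$$

For a given $L$, one minimum cost circulation yields $B(L)$, and its optimal potentials yield an optimal scheme for (2).

The function $B$ is continuous and strictly increasing on $[L_{min},L_{max}]$, with $B(L_{min})=0$. So the cases $M=0$ and $M\ge B(L_{max})$ are immediate. In the remaining case, it suffices to find the unique $L^*$ with $B(L^*)=M$. Let $\lambda^*$ be the smallest maximizer in (3) for $L=L^*$. It is a positive breakpoint of $h$.

**Lemma 2** *A number $\Lambda$ with $\Lambda\le\lambda^*\le m\Lambda$ can be found in $O(m^2\log^3m)$ time.*

*Proof* Take an acyclic optimal flow $f$ of value $\lambda^*$, so that $f\le\lambda^*$. Suppose the edges with $f(e)\notin\{0,c(e)\}$ contain an undirected path from $v_1$ to $v_0$. Pushing a small amount $\pm\delta$ along it gives $h(\lambda^*+\delta)+h(\lambda^*-\delta)\le2h(\lambda^*)$, which is impossible at a breakpoint. Hence some cut between $v_1$ and $v_0$ has $f(e)\in\{0,c(e)\}$ on all its edges. Therefore $\Lambda=\max\{c(e)\mid c(e)\le\lambda^*\}$ exists and satisfies $\lambda^*\le m\Lambda$.

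Let $h'$ be the right derivative. We have $\lambda^*\le\lambda$ if and only if $h'(\lambda)\ge L^*$. By (3), this is equivalent to $\lambda h'(\lambda)-h(\lambda)\ge M$. The left derivative decides $\lambda^*<\lambda$ in the same way. Each test takes one run of Orlin's algorithm and shortest path computations, so binary search over the values $c(e)$ finds $\Lambda$. □

Put $U=m\Lambda$ and build a network as follows.

1. Replace each edge $e$ by an arc of cost $w(e)$ and capacity $\min\{c(e),U\}$, and a parallel arc of cost $w(e)+d(e)$ and capacity $U$.
2. Give $v_1$ the supply $\Lambda$ and $v_0$ the demand $\Lambda$. Add an arc $(v_0,v_1)$ of cost $-L$ and capacity $U-\Lambda$.
3. Remove the capacities in the usual way [1]. An arc $(v,v')$ of capacity $k$ becomes a new node of demand $k$, with an arc from $v$ of the same cost and an arc from $v'$ of cost zero. The supply of $v'$ grows by $k$.

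The result is an acyclic uncapacitated network $H=(W,A)$ with demands $b$ and costs $a(L)$. Exactly one arc has a cost depending on $L$. Put $N=7m+10\ge|W|+|A|$. Let $X$ be the set of flows $x\ge0$ with net inflow $b$. Every $x\in X$ satisfies $x\le U$, and

$$\ell_x(L)=M-L\Lambda+a(L)\cdot x$$

is an affine function with slope in $[-U,-\Lambda]$. By (3), $\ell_x(L^*)\ge0$ for all $x\in X$. Equality holds for the flow $x^*$ that comes from an acyclic optimal flow of value $\lambda^*$. This gives the following lemma.

**Lemma 3** *Let $X'\subseteq X$ be a polytope containing $x^*$, and let $\Phi_{X'}(L)=\min_{x\in X'}\ell_x(L)$. Then $\Phi_{X'}$ is decreasing and*

$$\Lambda|L-L^*|\le|\Phi_{X'}(L)|\le U|L-L^*|.$$

Fix optimal potentials for the costs $a(L^*)$, and let $y^*\ge0$ be the reduced costs. Then $x^*_ey^*_e=0$ for all $e\in A$. The vectors $x^*$ and $y^*$ are used only in the analysis.

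### 2.2 Some definitions and properties

**Definition 4** A *cycle* may traverse arcs in either direction, and its cost is the signed sum of their costs. For $Z\subseteq A$, let $\kappa(Z)$ be the largest absolute cost at $L^*$ of a cycle in $Z$, or $0$ if there is none. A walk is *residual* if every arc that it traverses backward has $x^*_e>0$.

Given a spanning forest of $Z$, choose potentials $\pi(L)$, affine in $L$, that make the reduced costs of its arcs zero. The reduced cost $\bar a_e(L)$ of any other arc $e\in Z$ is the cost of its fundamental cycle, and has slope $0$ or $\pm1$. For $x\in X$ supported on $Z$,

$$\ell_x(L)=\psi(L)+\sum_{e\in Z}\bar a_e(L)x_e,\qquad \psi(L)=M-L\Lambda+b\cdot\pi(L). \tag{4}$$

**Lemma 5** *The following statements hold for every $Z\subseteq A$.*

(a) $\kappa(Z)\le N\max_{e\in Z}y^*_e$.

(b) *If a closed residual walk in $Z$ traverses $e$ forward, then $y^*_e\le\kappa(Z)$.*

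(c) $\max_{e\in Z}|\bar a_e(L^*)|\le\kappa(Z)\le N\max_{e\in Z}|\bar a_e(L^*)|$.

*Proof* The cost of a cycle is the signed sum of $y^*$ along it, which gives (a). In (b), either $x^*_e>0$ and $y^*_e=0$, or $e$ lies forward on a residual cycle in $Z$. The backward arcs of this cycle have $y^*=0$, so it costs at least $y^*_e$. For (c), every cycle is a signed sum of at most $N$ fundamental cycles. □

**Lemma 6** *Fix a real vector $g$ of dimension at most $N$ and a constant integer $K$. Let $z_1,\dots,z_k>0$ satisfy $z_{i+1}\le z_i/N$. Suppose each $z_i$ is within a factor $N^K$ of $|g\cdot s_i|$ for some vector $s_i$ with entries $0,\pm1$. Then $k=O(N)$.*

*Proof* Keep every $(2K+1)$th term and renumber these terms $1,\dots,k'$. After changing signs, $g\cdot s_i\ge N\,g\cdot s_{i+1}>0$. So the system

$$(s_i-Ns_{i+1})\cdot g'\ge0\quad(i<k'),\qquad s_{k'}\cdot g'\ge1$$

is feasible. Its coefficients are integers of absolute value at most $N+1$. By Cramer's rule it has a solution with entries of absolute value at most $N!(N+1)^N\le N^{3N}$. Thus $N^{k'-1}\le s_1\cdot g'\le N^{3N+1}$. □

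We apply Lemma 6 with $g=a(L^*)$ to costs of cycles, and with $g=b$ to the demands $b(S)$ of node sets.

## 3 Solve a rounded problem

In this section, we show what one integer flow problem reveals about $x^*$.

For disjoint $C,I\subseteq A$, obtain $H(C,I)$ by contracting each connected component of $(W,C)$, keeping only the arcs of $I$ and discarding isolated nodes. Loops are allowed.

**Definition 7** Let $u>0$. A vector $z\ge0$ on $I$ is a *$u$-rough flow* if its net inflow at every node $S$ of $H(C,I)$ lies between $u\lfloor b(S)/u\rfloor-Nu$ and $u\lceil b(S)/u\rceil+Nu$.

If $x\in X$ has $x_e\le u$ outside $C\cup I$, then its restriction to $I$ is a $u$-rough flow.

Suppose that a $u$-rough flow exists and that all $|b(S)|\le N^{O(1)}u$. Let $q$ be integer costs of size $N^{O(1)}$ with no negative directed cycle in $H(C,I)$. In units of $u$, and with one extra node to absorb the deviations, finding a cheapest $u$-rough flow $z$ is an integer flow problem with data of size $N^{O(1)}$. Each rounding takes $O(\log N)$ comparisons.

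A second call, which sends one unit from a new root to every node, gives distances in the residual graph of $z$. So in $O((|I|+1)\varphi)$ time we obtain $z$ and reduced costs $\bar q\ge0$ with $\bar q_e=0$ whenever $z_e>0$.

**Lemma 8** *Let $t,\tau\ge0$. Suppose $x^*_e\le t/N^4$ outside $C\cup I$, and $|b(S)|\le N^{O(1)}t$ for every component $S$ of $(W,C)$. Let $q$ be integer costs of size $N^{O(1)}$ on $I$ such that, in $H(C,I)$, directed cycles cost at least $0$ and residual cycles cost at least $-\tau$. Then in $O((|I|+1)\varphi)$ time we can find $J\subseteq I$ with the following properties.*

(a) *$x^*_e\le t$ for all $e\in I\setminus J$.*

(b) *Each $e\in J$ is traversed forward by a closed residual walk of $H(C,I)$ with at most $N^2$ arcs and $q$-cost at most $N\tau$.*

*Proof* First let $t>0$. Put $u=t/N^4$ and $\sigma=2N^2u$, and compute $z$ and $\bar q$ as above. Call $e$ *cheap* if $\bar q_e\le\tau$. Let $D$ be the digraph formed by the cheap arcs and the reverses of the arcs with $z_e>\sigma$. Let $J$ consist of the cheap arcs whose ends lie in one strong component of $D$.

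The net inflows of $z$ and of $x^*|_I$ differ by at most $(2N+1)u$ at each node. Hence $z-x^*|_I$ decomposes conformally into cycles and paths, where the paths have total value at most $\sigma$. On each of these cycles, forward arcs have $z_e>0$ and thus $\bar q_e=0$, while backward arcs have $x^*_e>0$. So these cycles are residual, and each of their steps has nonpositive reduced cost.

(a) Let $e$ not be cheap. Then $z_e=0$. If $x^*_e>\sigma$, then $e$ lies backward on one of the cycles, which costs at most $-\bar q_e<-\tau$. This is excluded, so $x^*_e\le\sigma$.

Now let $e\notin J$ be cheap, and let $Q$ be the set of nodes reachable in $D$ from its head. Then $e$ enters $Q$. Arcs leaving $Q$ are not cheap and have $x^*\le\sigma$. Arcs entering $Q$ have $z\le\sigma$. The net inflows of $x^*|_I$ and $z$ into $Q$ differ by at most $\sigma$. Therefore the total flow of $x^*|_I$ entering $Q$ is at most $(N+1)\sigma\le t$.

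(b) An arc $e\in J$ lies on a directed cycle of $D$ with at most $N$ arcs and reduced cost at most $N\tau$. Suppose this cycle uses the reverse of an arc $e'$ with $x^*_{e'}=0$. Since $z_{e'}>\sigma$, the arc $e'$ lies forward on a cycle of the decomposition. Replace the reverse of $e'$ by the rest of that cycle, which is a residual path of nonpositive reduced cost. These replacements give the required walk.

If $t=0$, the hypotheses hold for every $t>0$, and the integer instance does not depend on $t$. So one set $J$ works for all $t>0$, and hence for $t=0$. □

## 4 Solve the problem (MSPIG$_1$)

In this section, we first describe the algorithm. Then we analyze its three subroutines, and finally prove its correctness and time complexity.

### 4.1 A pipeline of sweeps

We maintain an estimate $\hat L$ of $L^*$ and a bound $\rho_e$ on the flow of each arc, initially $U$. We create *sweeps* $1,2,\dots$ in this order. Sweep $j$ has a *tolerance* $\varepsilon_j$ and a *threshold* $t_j$, which starts at $U$ and falls to $0$. Put $t_0=0$ and

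$$C_j=\{e\mid\rho_e>t_j\},\qquad \beta_j=\max\{|b(S)|\mid S\text{ is a component of }(W,C_j)\}.$$

The task of sweep $j$ is to lower $t_j$ while certifying $y^*_e\le\varepsilon_j$ on $C_j$.

A new sweep is *passive*. It collects the arcs it has seen in a set $Z_j$, initially empty, and ignores their costs as long as all cycles in $Z_j$ have small cost. Otherwise it becomes *active* for good and creates sweep $j+1$, whose more accurate contractions it uses from then on. The next threshold of sweep $j$ is

$$\nu_j=\begin{cases}\beta_j/N^2,&\text{if sweep } j\text{ is passive},\\ \max\{\beta_j/N^2,\ \beta_{j+1}/N^{23}\},&\text{if sweep } j\text{ is active}.\end{cases} \tag{5}$$

---
**Algorithm 1** $Advance(j)$

1. If $j>1$ and this is the first call for $j$, refine $\hat L$ by Lemma 11.
2. Let $t:=\nu_j$.
3. If sweep $j$ is passive, let $I:=\{e\mid t/N^4<\rho_e\le t_j\}$. Add $I$ to $Z_j$ and extend the spanning forest of $Z_j$.
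   - If $j>1$ and some newly added arc has $|\bar a_e(\hat L)|>\varepsilon_j/(2N)$, make sweep $j$ active, create sweep $j+1$ with $\varepsilon_{j+1}:=\varepsilon_j/N^5$, and go to Line 6.
   - Otherwise, obtain $J$ by Lemma 8 with $C=C_j$, $q=0$ and $\tau=0$.
4. If sweep $j$ is active, let $I:=\{e\mid t/N^4<\rho_e\le t_{j+1}\}$ and obtain $J$ by Lemma 10.
5. Set $\rho_e:=t$ for all $e\in I\setminus J$ with $t<\rho_e\le t_j$. Then set $t_j:=t$.
6. If sweep $j$ is active, then **while** $\nu_{j+1}>N^{20}t_j$, call $Advance(j+1)$.

---
**Algorithm 2** An algorithm for the problem (**MSPIG**$_1$)

**Require:** A graph $G$, the root, the terminals, the vectors $w,d,c$ and the budget $M$.
**Ensure:** An optimal upgrade scheme.

1. Preprocess as in Sect. 2.1. Create sweep $1$ with $\varepsilon_1:=+\infty$, and let $j:=1$.
2. **While** $t_j>0$, call $Advance(j)$.
3. If sweep $j$ is passive, compute $L^\circ$ and $\varepsilon^\circ$ by Lemma 12 for $Z=Z_j$, and do the following.
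   - If $\varepsilon^\circ=0$, solve (2) for $L=L^\circ$ and **return** the scheme.
   - If $\varepsilon^\circ<\varepsilon_j$, set $\varepsilon_j:=\varepsilon^\circ$ and $\hat L:=L^\circ$.
   - Create sweep $j+1$ with $\varepsilon_{j+1}:=\varepsilon_j/N^5$.
4. Let $j:=j+1$ and go to Line 2.

---

An execution of Line 5 of Algorithm 1 is called a *step* of sweep $j$, and the arcs of $I$ *take part* in it. Every call makes a step, except the call in which the sweep becomes active. Consecutive sweeps always satisfy $\varepsilon_j=N^5\varepsilon_{j+1}$. Sweep $1$ stays passive, and it has $t_1=0$ and a finite tolerance by the time sweep $2$ is created.

We shall prove the following invariants.

- **(I1)** $x^*_e\le\rho_e$ for all $e\in A$.
- **(I2)** $y^*_e\le\varepsilon_j$ for all $e\in C_j$.
- **(I3)** If sweep $j$ is passive, then $\kappa(Z_j)\le\varepsilon_j$, and every arc of $C_j$ is traversed forward by a closed residual walk in $Z_j$.
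- **(I4)** For $j>1$, we have $|\hat L-L^*|\le\varepsilon_{j-1}$ when sweep $j$ is first called, and $|\hat L-L^*|\le\varepsilon_j/N^5$ whenever it executes Lines 2–5.

**Lemma 9** *As long as* (I1) *holds, the following statements hold.*

(a) *At every call $Advance(j)$, we have $N^{20}t_{j-1}\le\nu_j\le t_j/N$.*

(b) *Always $t_{j-1}\le t_j$. Once sweep $j$ has been called, $N^{20}t_{j-1}\le t_j$.*

(c) *A step of sweep $j$ removes no arc from $C_j$, and changes no $C_i$ with $i\ne j$ and $t_i>0$.*

(d) *If sweep $j$ is active, then $\nu_j\le\beta_{j+1}/N$.*

*Proof* We use induction over the execution. The lower bound in (a) is the condition of Line 6, or else $t_{j-1}=0$. The arcs joining different components of $(W,C_j)$ have $x^*_e\le t_j$, so $\beta_j\le Nt_j$. If sweep $j$ is active, its previous call ended with $\beta_{j+1}\le N^2\nu_{j+1}\le N^{22}t_j$, and these numbers have not changed since. This proves (a), and (b) follows.

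A step lowers only bounds $\rho_e\le t_j$, and such arcs are in no $C_i$ with $i\ge j$. Their new bound $t\ge N^{20}t_{j-1}$ exceeds every positive $t_i$ with $i<j$. This proves (c). Finally, $C_{j+1}\subseteq C_j$ gives $\beta_j\le N\beta_{j+1}$, and hence (d). □

### 4.2 Three subroutines

In the next three lemmas we assume that the invariants have held so far.

**Lemma 10** *In Line 4 of Algorithm 1, we can find $J\subseteq I$ in $O((|I|+1)\varphi)$ time such that $x^*_e\le t$ on $I\setminus J$ and $y^*_e\le\varepsilon_j$ on $J$.*

*Proof* We work in $H(C_{j+1},I)$. The arcs outside $C_{j+1}\cup I$ have $x^*_e\le t/N^4$, and $\beta_{j+1}\le N^{23}t$ by (5). Since $t/N^4\ge t_{j-1}$, we have $I\subseteq C_{j-1}$, so $y^*\le\varepsilon_{j-1}$ on $I$.

Put $\gamma=2N\varepsilon_{j+1}$. Reduce the costs $a(\hat L)$ to zero on a spanning forest of $C_{j+1}$, and contract. The forest arcs have $y^*\le\varepsilon_{j+1}$, and $|\hat L-L^*|\le\varepsilon_{j+1}$. Hence, up to potentials on the contracted nodes, the cost of each $e\in I$ differs from $y^*_e$ by at most $(N+1)\varepsilon_{j+1}\le\gamma$.

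Reduce the costs once more, to zero on a spanning forest of $H(C_{j+1},I)$. The resulting costs $a'$ satisfy $|a'_e|\le N(\varepsilon_{j-1}+\gamma)$. Put $q_e=\lceil a'_e/\gamma\rceil+1$. Then $|q_e|\le N^{11}$, and up to potentials

$$\gamma q_e=y^*_e+\zeta_e,\qquad 0\le\zeta_e\le3\gamma.$$

Thus directed cycles have $q$-cost at least $0$, and residual cycles have $q$-cost at least $-3N$. Apply Lemma 8 with $\tau=3N$. For $e\in J$, the walk of Lemma 8(b) gives $y^*_e-3\gamma N^2\le3\gamma N^2$. Therefore $y^*_e\le12N^3\varepsilon_{j+1}\le\varepsilon_j$. □

The next lemma refines the estimate of $L^*$ before the earlier sweeps have finished. This is possible because their thresholds decrease faster than their tolerances increase.

**Lemma 11** *At the first call of sweep $j>1$, we can achieve $|\hat L-L^*|\le\varepsilon_j/N^5$ in $O(N\varphi\log N)$ time.*

*Proof* Put $\varepsilon=\varepsilon_{j-1}$ and $u=U/N^{20}$. We bisect the interval $[\hat L-\varepsilon,\hat L+\varepsilon]$, which contains $L^*$. Let $L$ be a point of it, and put

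$$X'=\{x\in X\mid x_e\le\rho_e\text{ for all }e\notin C_{j-1}\}.$$

Use (4) for $Z=\{e\mid\rho_e>0\}$, with a spanning forest of maximum $\rho$-weight. The fundamental cycle of an arc of $C_i$ lies in $C_i$. So (I2) gives

$$|\bar a_e(L)|\le N\varepsilon_i+2\varepsilon\le2N\varepsilon_i\qquad(e\in C_i,\ i\le j-1).$$

An arc $e\in Z\setminus C_{j-1}$ has $t_{j-1-k}<\rho_e\le t_{j-k}$ for some $k\ge1$. By Lemma 9(b), $\rho_e\le U/N^{20k}\le u$. Also $|\bar a_e(L)|\le2N^{5k+1}\varepsilon$. Hence, for every $x\in X'$, these arcs together contribute at most $2N^7\varepsilon u$ in absolute value to (4).

Next compare $X'$ with the $u$-rough flows of $H(\emptyset,C_{j-1})$. Every $x\in X'$ restricts to such a flow. Conversely, let $z$ be such a flow, extended by zero to $A$. Decompose $x^*-z$ conformally and add only the paths to $z$. They have total value at most $N^2u$. The resulting flow $x$ meets the demands and lies between $z$ and $x^*$ on every arc. So $x\in X'$ and $|x_e-z_e|\le N^2u$ for all $e$. In particular, $z\le2U$.

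Round the costs $\bar a_e(L)$ on $C_{j-1}$ to multiples of $\varepsilon/N^{20}$. Let $F(L)$ be $\psi(L)$ plus the least cost of a $u$-rough flow. Since $H$ is acyclic, it can be computed in $O(N\varphi)$ time. By the above,

$$|F(L)-\Phi_{X'}(L)|\le(2N^7+2N^4+2N)\,\varepsilon u\le\varepsilon\Lambda/N^{11}.$$

If $|F(L)|\le\varepsilon\Lambda/N^{11}$, Lemma 3 gives $|L-L^*|\le2\varepsilon/N^{11}$ and we stop. Otherwise the sign of $F(L)$ tells on which side $L^*$ lies. After $O(\log N)$ evaluations the error is at most $\varepsilon/N^{10}=\varepsilon_j/N^5$. □

The last subroutine jumps over the cost scales at which nothing happens.

**Lemma 12** *Let $Z$ contain the support of $x^*$. In $O(N)$ time we can find $L^\circ$ and $\varepsilon^\circ$ such that*

$$|L^\circ-L^*|\le\varepsilon^\circ,\qquad \kappa(Z)\le\varepsilon^\circ\le N^6\kappa(Z).$$

*Proof* Write $\kappa=\kappa(Z)$. Let $X'$ be the set of flows in $X$ supported on $Z$, and use (4) with any spanning forest of $Z$.

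**Case 1.** No $\bar a_e$ with $e\in Z$ depends on $L$. Then $\psi$ has the same nonzero slope as $\ell_{x^*}$. Let $L^\circ$ be the root of $\psi$.

**Case 2.** Some $\bar a_e$ with $e\in Z$ has slope $\pm1$. Let $L^\circ$ be its root, so that $|L^\circ-L^*|\le\kappa$.

Put $\xi=\max_{e\in Z}|\bar a_e(L^\circ)|+|\psi(L^\circ)|/U$ and $\varepsilon^\circ=N^4\xi$. In Case 1, $\xi\le\kappa$. In Case 2, all $|\bar a_e(L^\circ)|\le2\kappa$, and Lemma 3 with (4) gives $|\psi(L^\circ)|\le U\kappa+2NU\kappa$. Thus $\xi\le N^2\kappa$ in both cases.

Conversely, (4) gives $|\Phi_{X'}(L^\circ)|\le NU\xi$. So $|L^\circ-L^*|\le N^2\xi$ by Lemma 3, and $\kappa\le N(\xi+N^2\xi)\le N^4\xi$ by Lemma 5(c). □

### 4.3 Correctness and time complexity

**Lemma 13** *The invariants* (I1)–(I4) *hold throughout Algorithm 2.*

*Proof* Invariant (I1) holds initially, and a new sweep has $C_j=Z_j=\emptyset$. Every arc that enters $C_j$ in a step lies in $J$. So Lemma 10 shows that an active step preserves (I1) and (I2).

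Consider a passive step. Lemma 8 applies because $\beta_j=N^2t$, and its part (a) preserves (I1). If $j>1$, every arc of $Z_j$ passed the test of Line 3 when it was added, and its fundamental cycle has not changed since. By (I4), this cycle has absolute cost at most $\varepsilon_j/N$ at $L^*$. Hence $\kappa(Z_j)\le\varepsilon_j$ by Lemma 5(c).

By (I3), any two nodes of a component of $(W,C_j)$ are joined in both directions by residual walks in $Z_j$. So the walks of Lemma 8(b) extend to closed residual walks in $Z_j$. This preserves (I3), and Lemma 5(b) gives (I2).

In Line 3 of Algorithm 2 we have $t_j=0$. So $Z_j\supseteq C_j$ contains the support of $x^*$, and Lemma 12 applies. As $\varepsilon^\circ\ge\kappa(Z_j)$, lowering $\varepsilon_j$ to $\varepsilon^\circ$ preserves (I3) and (I2).

Finally, $|\hat L-L^*|\le\varepsilon_j$ whenever sweep $j+1$ is created, by Lemma 11 or Lemma 12. A refinement for a later sweep is accurate enough for all earlier ones. Algorithm 2 itself changes $\hat L$ only when all thresholds are zero. This gives (I4). □

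**Lemma 14** *There are $O(N)$ sweeps, and each makes $O(N)$ steps.*

*Proof* The tolerances decrease by a factor $N^5$ from sweep to sweep. By Lemma 6, it suffices to show that, at its creation, each $\varepsilon_{j+1}$ is within a factor $N^{O(1)}$ of the absolute cost of a cycle.

Suppose sweep $j+1$ is created by Algorithm 1. The failed test and (I4) give $\kappa(Z_j)\ge\varepsilon_j/(4N)$. Every arc of $Z_j$ was in $C_{j-1}$ when it was added, so Lemma 5(a) gives $\kappa(Z_j)\le N\varepsilon_{j-1}=N^6\varepsilon_j$. If instead it is created by Algorithm 2, then $0<\kappa(Z_j)\le\varepsilon_j\le N^6\kappa(Z_j)$.

The thresholds of a sweep decrease by a factor at least $N$ per step. By (5), each of them has the form $|b(S)|/N^2$ or $|b(S)|/N^{23}$. Lemma 6 applies again. □

Thus there may be $\Theta(N^2)$ steps. The key point is that a given arc takes part in few of them.

**Lemma 15** *Each arc takes part in $O(N)$ steps in total.*

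*Proof* Say that $e$ *belongs* to sweep $j$ if $t_{j-1}<\rho_e\le t_j$, where $t_j=U$ for the next sweep to be created. By Lemma 9(b,c), an arc with $\rho_e>0$ belongs to exactly one sweep, and the index of this sweep never decreases. While $e$ belongs to sweep $j$, it takes part only in steps of sweep $j$ and in active steps of sweep $j-1$. An arc with $\rho_e=0$ takes part in no step.

Consider a moment at which $e$ belongs to sweep $j$, and write $\rho$ for the current value of $\rho_e$. We claim that $e$ takes part in only $O(1)$ further steps before it leaves sweep $j$ or $t_j\le\rho/N$ holds.

*Steps of sweep $j$.* If $e$ takes part in one of them, the new threshold is less than $N^4\rho$. After five more steps it is at most $\rho/N$.

*Active steps of sweep $j-1$.* We have $t_{j-1}<\rho$. After 21 further steps $t_{j-1}<\rho/N^{21}$, so the loop in Line 6 of that call ends with $\nu_j\le\rho/N$. The value $\nu_j$ now stays fixed until sweep $j$ is called again.

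By Lemma 9(d), the next threshold of sweep $j-1$ is at most $\beta_j/N\le N\nu_j$. If $\nu_j=0$, this is the last step of sweep $j-1$. Otherwise, within 22 more steps we have $N^{20}t_{j-1}<\nu_j$, and sweep $j$ is called. This call either sets $t_j=\nu_j\le\rho/N$ or makes sweep $j$ active. The latter happens at most once, and then we repeat the argument. This proves the claim.

Consequently, after every $O(1)$ steps in which $e$ takes part, either $e$ has moved to a later sweep or $\rho_e$ has decreased by a factor at least $N$. The first event occurs $O(N)$ times by Lemma 14. Every value of $\rho_e$ other than $U$ is a threshold of the form (5), so the second event occurs $O(N)$ times by Lemma 6. □

**Proof of Theorem 1** By Lemma 14, Algorithm 2 terminates. It does so with $\varepsilon^\circ=0$, so $L^\circ=L^*$ by Lemmas 12 and 13, and the returned scheme is optimal.

Keep the arcs in a search tree ordered by $\rho$. For each sweep, keep spanning forests of $C_j$ and $Z_j$ in union–find structures that store the potentials as affine functions of $L$. Keep the demands of the components of $C_j$ in a heap. By Lemma 9(c), these structures need only unions while the sweep is running.

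A step then takes $O((|I|+1)\varphi)$ time, so all steps take $O(N^2\varphi)$ time by Lemmas 14 and 15. Creating a sweep, refining $\hat L$, making the sweep active and applying Lemma 12 take $O(N\varphi\log N)$ time per sweep. The preprocessing and the final solution of (2) take $O(m^2\log^3m)$ time. The total is $O(m^2(\varphi+\log^2m)\log m)$.

Now let the input be rational. The thresholds are sums of demands divided by fixed powers of $N$. The numbers $L^\circ$ and $\varepsilon^\circ$ are computed directly from the data of $H$ and a forest. Each tolerance is some $\varepsilon^\circ$ divided by $N^{O(N)}$. Each $\hat L$ is some $L^\circ$ plus $O(N\log N)$ bisection increments. Thus all numbers have polynomial size. □

## 5 Solve two related problems

In the quickest flow problem, each arc of a directed network has a capacity $c(e)>0$ and a transit time $w(e)\ge0$. One asks for the least time in which $M>0$ units can be sent from $v_1$ to $v_0$.

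**Corollary 16** *The quickest flow problem with one source and one sink, in continuous time, can be solved in deterministic strongly polynomial time $m^{2+o(1)}$.*

*Proof* By [8,9], the largest amount that can be sent within time $L$ is the maximum of $L\lambda-w\cdot f$ over static flows $f\le c$ of value $\lambda$. It is attained by repeating an optimal $f$ over time. By duality, this maximum is the optimal value of (2) without upper bounds on $r$. So the least time is the optimal value of (1) without upper bounds.

The bounds $d(e)=M/c(e)$ are implied by the budget, so Theorem 1 computes this value. One more minimum cost circulation gives $f$. □

The next problem is the budget version of the linear time–cost tradeoff problem. It extends the edge weight reduction problem on trees, discussed in [12,21], to acyclic graphs and arbitrary positive costs.

**Corollary 17** *Let $G$ be acyclic and $0\le d\le w$. A reduction $0\le r\le d$ with $c\cdot r\le M$ that minimizes the longest path from $v_1$ to $v_0$ under $w-r$ can be found in deterministic strongly polynomial time $m^{2+o(1)}$.*

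*Proof* Number the vertices in topological order, and let $K=\max_e w(e)$. Give an edge $e$ from position $i$ to position $i'$ the length $K(i'-i)-w(e)\ge0$. After an upgrade $r$, the length of a path from $v_1$ to $v_0$ is a constant minus its length under $w-r$. Now apply Theorem 1. □

## 6 Conclusion and further research

We solved the maximum shortest path interdiction problem by upgrading edges under weighted $l_1$ norm on general graphs in strongly polynomial time $m^{2+o(1)}$. Up to a subpolynomial factor, the quadratic bound of [21] therefore holds on every graph, and the budget version is solved as fast as Orlin's algorithm solves the minimum cost version. The result is asymptotic, and we have made no computational experiments. It does not improve the $O(m\log m)$ bound on series parallel graphs.

Two questions remain. The first is whether a similar bound can be reached with shortest path computations alone, without a fast integer flow algorithm. The second is whether the pipeline can handle several budgets, or quickest flows with several sources and sinks.
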